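# A SHORT CONVERGENCE PROOF FOR AN AMENDED TRUST-REGION FILTER-SQP METHOD FOR MATHEMATICAL PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Hao and Liu for their trust-region filter-SQP method is false as stated. On a problem in three variables, the method can approach a regular feasible point that is not even weakly stationary, and its restoration loop can run forever at a nonstationary point. We amend the method, keeping its subproblems and its filter, and give a short proof of a corrected theorem. Suppose that the trial points and Hessian approximations are bounded and that the subproblems are solved globally. As the relaxation parameter tends to zero, the points at which it is reduced accumulate only at C-stationary points or infeasible stationary points. No constraint qualification is needed. With an additional combinatorial test, the feasible accumulation points are strongly stationary wherever the MPEC-LICQ holds.

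*Key words and phrases.* Linear complementarity constraints, filter-SQP, trust region, C-stationarity, counterexample.

## 1. Introduction

This paper concerns the mathematical program with linear complementarity constraints

$$
\begin{aligned}
\min\quad & f(x,y)\\
\text{s.t.}\quad & Cx+Dy\le r,\qquad Ax+By=b,\qquad Nx+My-w=c,\\
& 0\le w\perp y\ge 0,
\end{aligned}\tag{P}
$$

where $x\in\mathbb R^n$, $y,w\in\mathbb R^m$, and $f$ is twice continuously differentiable.

Hao and Liu [3], building on Liu, Perakis and Sun [8], apply a trust-region filter-SQP method to the relaxation $\mathrm N(\tau)$ in which $y_iw_i=0$ is replaced by $y_iw_i\le\tau$. Their main result [3, Theorem 3.9] asserts that, for bounded trial points and Hessian approximations, every run falls into one of four cases.

1. The method finds a KKT point of $\mathrm N(\tau)$ with $\tau$ below the tolerance.
2. Restoration occurs finitely often, and an accumulation point satisfies the MPEC-MFCQ. That point is then strongly stationary.
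3. Restoration occurs finitely often, and an accumulation point violates the MPEC-MFCQ. That point is then a singular stationary point.
4. Restoration recurs indefinitely, and some accumulation point is an infeasible stationary point.

**This theorem is false, so it cannot be proved at full strength.** Examples 4.1 and 4.2 refute it for both zero and positive tolerance. Moreover, an example of Scheel and Scholtes [10] shows that no method can guarantee strong stationarity under the MPEC-MFCQ alone.

We prove a corrected statement, Theorem 3.5, under the same boundedness assumptions. It falls short of the original claim in three respects:

- The rules for the relaxation parameter, the radius and the restoration loop are amended.
- The limit statements concern the iterates at which $\tau$ is reduced.
- Finite termination gives approximate stationarity, and feasible limits are C-stationary. They are strongly stationary if they are nondegenerate.

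It is stronger in that it needs no constraint qualification, so the singular case disappears. Corollary 3.6 recovers strong stationarity under the MPEC-LICQ, at the price of a combinatorial test.

The relaxation is due to Scholtes [11], who proved that limits of its KKT points are C-stationary under the MPEC-LICQ. Hoheisel, Kanzow and Schwartz [4] weakened the hypothesis to a form of the MPEC-MFCQ, and Kanzow and Schwartz [5] treated approximate KKT points. Like these authors, we work on one relaxed problem before passing to the next. Filters were introduced by Fletcher and Leyffer [1], and our estimates for short steps follow Fletcher, Leyffer and Toint [2]. Lemma 3.2 is essentially the feasibility theorem of Karas, Oening and Ribeiro [6]; we include a proof. The test in Corollary 3.6 uses the subproblem of Leyffer and Munson [7]; see also Nurkanović and Leyffer [9]. We know of no earlier correction of [3, Theorem 3.9].

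Two observations make the proof short. First, the amended method stores only filter entries with violation at least of order $\tau^3$, while a QP step of length about $\tau^2$ leaves a violation of order $\tau^4$. For small $\tau$ the filter cannot block such a step. This removes the argument in [2, 3] about iterates of record-low violation. Second, near a feasible point of (P), moving towards that point reduces all positive products $y_iw_i$ at once. This direction replaces the one usually supplied by a constraint qualification. The only outside result used for Theorem 3.5 is linear programming duality.

Throughout, $z=(x,y,w)$, $d=(dx,dy,dw)$, $f(z)=f(x,y)$, $t_+=\max\{t,0\}$, and $\|\cdot\|$ is the maximum norm. Section 2 states the original and amended algorithms, Section 3 proves convergence, and Section 4 gives the counterexamples.

## 2. The amended trust-region filter-SQP algorithm

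Let $\mathcal L$ be the polyhedron defined by the first line of constraints in (P). Let $\mathcal G=\{z\in\mathcal L: y\ge0,\ w\ge0\}$, and let $\Omega$ be the feasible set of (P). With $p_i(z)=y_iw_i$, the relaxed problem is

$$
\mathrm N(\tau):\qquad \min f(z)\quad\text{s.t.}\quad z\in\mathcal G,\quad p_i(z)\le\tau\ \ (i=1,\dots,m).
$$

The linearization of $p_i$ at $z$ is $\ell_i(z,d)=y_iw_i+w_i\,dy_i+y_i\,dw_i$. The violation and its linearized version are

$$
h(z,\tau)=\sum_i(p_i(z)-\tau)_+,\qquad v(z,\tau,d)=\sum_i(\ell_i(z,d)-\tau)_+ .
$$

Since $p_i(z+d)=\ell_i(z,d)+dy_i\,dw_i$,

$$
h(z+d,\tau)\le v(z,\tau,d)+m\|d\|^2. \tag{1}
$$

Fix $\chi,\sigma,\xi\in(0,1)$ and $0<\gamma<\beta<1$. In iteration $k$, the model at $z\in\mathcal G$ is $q(d)=\nabla f(z)^Td+\frac12d^TH^kd$, with $H^k$ symmetric. The three subproblems of [3] are

$$
\begin{aligned}
QP(z,\tau,\delta):&\quad \min q(d) &&\text{s.t. } z+d\in\mathcal G,\ \ \ell_i(z,d)\le\tau\ \ \forall i,\ \ \|d\|\le\delta;\\
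LP(z,\tau,\delta):&\quad \min v(z,\tau,d) &&\text{s.t. } z+d\in\mathcal G,\ \ \|d\|\le\chi\delta;\\
MQP(z,\tau,\delta):&\quad \min q(d) &&\text{s.t. } z+d\in\mathcal G,\ \ \ell_i(z,d)\le\ell_i(z,\tilde d)\ \ \forall i,\ \ \|d\|\le\delta.
\end{aligned}
$$

Here $\tilde d$ is the computed solution of $LP$, and we write $\hat d$ for that of $MQP$. These two problems are always consistent. A solution always means a global minimizer. For a step $d$, put $\Delta q=-q(d)$ and $\Delta f=f(z)-f(z+d)$.

**Definition 2.1.** A pair $(f,h)$ is *acceptable to* $(f',h')$ if $f+\gamma h\le f'$ or $h\le\beta h'$. The *filter* is a finite set of pairs, initially $\{(-\infty,u)\}$ with $u>0$. A pair is acceptable to the filter if it is acceptable to every member.

Deleting dominated pairs, as [3] does, has no effect on acceptability, so we omit it. In iteration $k$, a trial point $z$ is judged by its pair $(f(z),h(z,\tau^k))$. The current iterate carries a pair $(f^k,h^k)$, where $f^k=f(z^k)$ and $h^k$ is specified below. A solution $d$ of $QP(z^k,\tau^k,\delta)$ is *successful* if

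- $z^k+d$ is acceptable to the filter and to $(f^k,h^k)$, and
- either $\Delta q\le0$ or $\Delta f\ge\sigma\Delta q$.

Both algorithms start from $z^0\in\mathcal G$ and $\tau^0>0$ with $h^0=h(z^0,\tau^0)\le\beta u$, and use a tolerance $\epsilon$. The statement in [3] takes $\epsilon>0$, while its proof lets $\tau^k\to0$. We therefore allow $\epsilon\ge0$.

**Algorithm 2.2** (the method of [3, Algorithm 2.4]). Here $\delta^0>0$, and $h^k=h(z^k,\tau^{k-1})$ for $k\ge1$.

- **Step 1.** If $QP(z^k,\tau^k,\delta^k)$ is inconsistent, go to Step 4. Otherwise let $d$ solve it. If $d=0$, keep the point and the radius and go to Step 3.
- **Step 2.** If $d$ is not successful, halve $\delta^k$ and return to Step 1. Otherwise set $z^{k+1}=z^k+d$. If $\Delta q>0$, double the radius. If $\Delta q\le0$, keep the radius and add $(f^k,h^k)$ to the filter.
- **Step 3.** Stop if $\|d\|$, $h(z^k,\tau^k)$ and $\min\{\tau^k,\max_ip_i(z^k)\}$ are all at most $\epsilon$. Also stop if $\|d\|,\tau^k\le\epsilon$ and $LP$ gave no reduction. Otherwise multiply $\tau$ by $\xi$ if $\tau>\epsilon$, and begin the next iteration.
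- **Step 4.** If $LP(z^k,\tau^k,\delta^k)$ has optimal value $h(z^k,\tau^k)$, set $z^{k+1}=z^k+\tilde d$, reset the radius and go to Step 3. Otherwise, if $z^k+\hat d$ is acceptable to the filter and to $(f^k,h^k)$, begin the next iteration there. If it is not, halve $\delta^k$ and repeat Step 4.

The amended method reduces $\tau$ only when progress on $\mathrm N(\tau)$ is small. It keeps the radius at least $\tau^2$, and it lets restoration take several steps.

A *search* starts from any $\delta\ge\tau^2$ and tries in turn those radii $\delta,\delta/2,\delta/4,\dots$ that are at least $\tau^2$. It stops at the first radius with a required property and *fails* if there is none. A failed search has therefore tried a radius in $[\tau^2,2\tau^2)$.

**Algorithm 2.3** (the amended method). In iteration $k$, write $\tau=\tau^k$ and $h^k=h(z^k,\tau)$.

- **Step 1 (Normal phase).** Search for a radius at which $QP(z^k,\tau,\delta)$ is consistent and its computed solution $d$ is successful. If the search fails, put $\Delta q=0$.
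- **Step 2.** If $h^k\le\tau^3$ and $\Delta q\le\tau^3$, call $z^k$ a *normal exit point* and go to Step 5.
- **Step 3.** If $\Delta q\le0$, add $(f^k,h^k)$ to the filter. If Step 1 found a step $d$, begin the next iteration at $z^k+d$ with the same $\tau$. Otherwise go to Step 4.
- **Step 4 (Restoration phase).** Put $z=z^k$. While $z$ is not acceptable to the filter, search for a radius at which the solution of $MQP(z,\tau,\delta)$ satisfies
$$h(z+\hat d,\tau)\le h(z,\tau)-\tau^4,$$
and replace $z$ by $z+\hat d$. If a search fails, call $z$ a *restoration exit point* and go to Step 5. If $z$ becomes acceptable, begin the next iteration at $z$ with the same $\tau$.
- **Step 5.** If $\tau\le\epsilon$, stop. Otherwise begin the next iteration at the exit point, with $\tau^{k+1}=\xi\tau$.

Every iteration is finite, because each search is finite and each restoration step lowers $h\ge0$ by at least $\tau^4$.

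## 3. Global convergence

We use the hypotheses of [3].

**Assumption.**

1. All iterates and trial points lie in a compact set $Z$.
2. There is a constant $\bar M$ with $\|H^k\|_2\le\bar M$ for all $k$.

By Taylor's theorem on the convex hull of $Z$, there is $L>0$ such that

$$
|q(d)-\nabla f(z)^Td|\le L\|d\|^2,\qquad |\Delta f-\Delta q|\le L\|d\|^2. \tag{2}
$$

The first bound holds for every $d$, and the second for every trial step.

For $z^*\in\Omega$, let

$$
\mathcal A_{y+}=\{i:y_i^*=0<w_i^*\},\quad \mathcal A_{w+}=\{i:w_i^*=0<y_i^*\},\quad \mathcal D^*=\{i:y_i^*=w_i^*=0\}.
$$

The point $z^*$ is *nondegenerate* if $\mathcal D^*=\emptyset$.

**Definition 3.1.** A point $z^*\in\Omega$ is *weakly stationary* if there are $\mu,\nu\in\mathbb R^m$ with $\mu_iy_i^*=\nu_iw_i^*=0$ for all $i$ and

$$
\big(\nabla f(z^*)-(0,\mu,\nu)\big)^T(z-z^*)\ge0\qquad\text{for all }z\in\mathcal L. \tag{3}
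$$

It is *C-stationary* if one can also arrange $\mu_i\nu_i\ge0$ on $\mathcal D^*$, and *strongly stationary* if one can arrange $\mu_i,\nu_i\ge0$ on $\mathcal D^*$. A point $z^*\in\mathcal G\setminus\Omega$ is an *infeasible stationary point* if it is stationary for minimizing $y^Tw$ over $\mathcal G$, that is, if

$$
\sum_i\nabla p_i(z^*)^T(z-z^*)\ge0\qquad\text{for all }z\in\mathcal G.
$$

By linear programming duality, (3) is equivalent to the usual equation with multipliers for the constraints of $\mathcal L$.

**Lemma 3.2.** *Let $(f^k,h^k)$ be a bounded sequence with $h^k\ge0$, in which each pair is acceptable to its predecessor. Suppose that whenever $f^{j+1}>f^j$, all pairs after the $j$th are acceptable to $(f^j,h^j)$. Then $h^k\to0$.*

*Proof.* Let $h^\infty=\limsup h^k$. Acceptability of the $k$th pair to the $j$th means that

$$
h^k\le\max\{\beta h^j,\ (f^j-f^k)/\gamma\}. \tag{4}
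$$

If $f^k$ is eventually nonincreasing, it converges, and (4) with $j=k-1$ gives $h^\infty\le\beta h^\infty$.

Otherwise $S=\{j:f^{j+1}>f^j\}$ is infinite. For each $k$, the first $j\ge k$ in $S$ has $f^j\le f^k$. Hence $f^j\to\liminf f^k$ along a subsequence of $S$. In (4), take the upper limit first in $k$ and then in $j$ along this subsequence. Again $h^\infty\le\beta h^\infty$. In both cases $h^\infty=0$. ∎

The next lemma says that an exit point is approximately stationary, either for $\mathrm N(\tau)$ or for its violation. Put

$$
\bar\tau=\min\Big\{u^{1/3},\ \frac{\beta}{4m},\ \frac{\sigma}{4\gamma m},\ \frac{1-\sigma}{4L}\Big\}.
$$

**Lemma 3.3.** *Let the Assumption hold, and let $z$ be an exit point of Algorithm 2.3 with parameter $\tau\le\bar\tau$. If $z$ is a normal exit point, then*

$$
h(z,\tau)\le\tau^3,\qquad \nabla f(z)^Te\ge-2\tau^3\quad\text{for every feasible point $e$ of }QP(z,\tau,\tau^2). \tag{5}
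$$

*If $z$ is a restoration exit point, then*

$$
h(z,\tau)>\beta\tau^3,\qquad h(z,\tau)-v(z,\tau,e)\le(4m+1)\tau^4\quad\text{for every feasible point $e$ of }LP(z,\tau,\tau^2). \tag{6}
$$

*Proof.* A pair added in Step 3 has $h^j>(\tau^j)^3\ge\tau^3$, because the test in Step 2 was not met. Also $u\ge\tau^3$. Thus every point with violation at most $\beta\tau^3$ is acceptable to the filter.

Let $z$ be a normal exit point, and suppose that some $e$ violates (5). Then $q(e)<-2\tau^3+L\tau^4\le-\tau^3$. So every radius tried in Step 1 gives a consistent subproblem with $\Delta q>\tau^3$. Since the test in Step 2 was met, the search must have failed. But by (1) and (2), the solution $d$ for its last radius, which is less than $2\tau^2$, satisfies

$$
h(z+d,\tau)\le4m\tau^4\le\beta\tau^3,\qquad
\Delta f\ge\Delta q-4L\tau^4\ge\sigma\Delta q\ge\sigma\tau^3\ge\gamma h(z+d,\tau).
$$

So $d$ is successful, a contradiction.

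A restoration exit point is not acceptable to the filter, so $h(z,\tau)>\beta\tau^3$. Let $\tilde d,\hat d$ belong to the last radius of the failed search. For $e$ as in (6), inequality (1) gives

$$
v(z,\tau,e)\ge v(z,\tau,\tilde d)\ge v(z,\tau,\hat d)\ge h(z+\hat d,\tau)-4m\tau^4>h(z,\tau)-(4m+1)\tau^4. \qquad∎
$$

For $z^*\in\Omega$, let $U$ be a ball about $z^*$ whose radius is at most $1/4$ and at most one fifth of each positive component of $(y^*,w^*)$.

**Lemma 3.4.** *Let $z\in\mathcal G\cap U$ and $z'\in U$, and fix $i$. Suppose that $y_i'\le0$ if $y_i^*=0$, and that $w_i'\le0$ if $w_i^*=0$. Then the step $e=2\tau^2(z'-z)$ satisfies*

$$
\ell_i(z,e)\le(1-\tau^2)\,p_i(z).
$$

*Proof.* We have $\ell_i(z,e)=p_i(z)+2\tau^2\big(w_iy_i'+y_iw_i'-2p_i(z)\big)$. By symmetry, assume that $w_i^*=0$, so that $y_iw_i'\le0$. Moreover $y_i'\le\frac32y_i$, by hypothesis if $y_i^*=0$ and by the choice of $U$ otherwise. The bracket is therefore at most $-\frac12p_i(z)$. ∎

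**Theorem 3.5.** *Let the Assumption hold. For each value of $\tau$ that it uses, Algorithm 2.3 reaches an exit point after finitely many iterations. Moreover:*

1. *If $\epsilon>0$, the algorithm stops at an exit point with $\tau\le\epsilon$. If $\epsilon\le\bar\tau$, this point satisfies (5) or (6), according to its type.*
2. *If $\epsilon=0$, every accumulation point of the sequence of normal exit points is a C-stationary point of (P). It is strongly stationary if it is nondegenerate.*
3. *If $\epsilon=0$, every accumulation point of the sequence of restoration exit points is an infeasible stationary point.*

*For $\epsilon=0$, at least one of these two sequences has an accumulation point. If restoration is entered only finitely often, it is the first.*

*Proof.* Suppose that infinitely many iterations use the same $\tau$. Their pairs satisfy the hypotheses of Lemma 3.2, since an iteration that increases $f$ adds its pair to the filter. So eventually $h^k\le\tau^3$. From then on Step 2 forces $\Delta q>\tau^3$, and every iteration lowers $f$ by at least $\sigma\tau^3$. This is impossible on $Z$.

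This proves the first assertion. Part (1) now follows from Lemma 3.3, and the final assertions follow from compactness. For (2) and (3), let $(z,\tau)\to(z^*,0)$ run through a subsequence of exit points of the relevant type, with their parameters. All estimates below hold sufficiently far along this subsequence.

(2) Since $p_i(z)\le\tau+\tau^3$, we have $z^*\in\Omega$. Passing to a further subsequence, we may assume that

$$
J=\{i\in\mathcal D^*:p_i(z)\ge\tau/2\}
$$

is constant. Let $P_J$ be the polyhedron of all $z'\in\mathcal L$ with

$$
y_i'=0\ \ (i\in\mathcal A_{y+}),\qquad w_i'=0\ \ (i\in\mathcal A_{w+}),\qquad y_i',w_i'\le0\ \ (i\in J),\qquad y_i',w_i'\ge0\ \ (i\in\mathcal D^*\setminus J).
$$

It contains $z^*$. Fix $z'\in P_J\cap U$. We check that $e=2\tau^2(z'-z)$ is feasible for $QP(z,\tau,\tau^2)$.

- Since $z,z'\in U$, we have $\|e\|\le\tau^2$.
- The point $z+e$ is a convex combination of $z$ and $z'$. So it lies in $\mathcal L$, and its $y_i$- and $w_i$-components are nonnegative for $i\notin J$.
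- For $i\in J$, the bounds $y_iw_i\ge\tau/2$ and $y_i,w_i\le1/4$ give $y_i,w_i\ge2\tau\ge\|e\|$. Hence $z+e\in\mathcal G$.
- For $i\in\mathcal D^*\setminus J$, we have $\ell_i(z,e)\le\tau/2+\tau^2/2\le\tau$.
- For all other $i$, Lemma 3.4 gives $\ell_i(z,e)\le(1-\tau^2)(\tau+\tau^3)\le\tau$.

Now (5) yields $\nabla f(z)^T(z'-z)\ge-\tau$, and in the limit $\nabla f(z^*)^T(z'-z^*)\ge0$. Thus $z^*$ minimizes the linear function $\nabla f(z^*)^Tz'$ on $P_J\cap U$, and hence on $P_J$. The multipliers of this linear program satisfy (3) and $\mu_iy_i^*=\nu_iw_i^*=0$, with $\mu_i,\nu_i\le0$ on $J$ and $\mu_i,\nu_i\ge0$ on $\mathcal D^*\setminus J$. So $z^*$ is C-stationary. It is strongly stationary when $J=\emptyset$, in particular when it is nondegenerate.

(3) Suppose that $z^*\in\Omega$. Then $e=2\tau^2(z^*-z)$ is feasible for $LP(z,\tau,\tau^2)$. By Lemma 3.4, $\ell_i(z,e)\le p_i(z)$ for all $i$, and $\ell_i(z,e)\le p_i(z)-\tau^3$ whenever $p_i(z)>\tau$. Therefore

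$$
h(z,\tau)-v(z,\tau,e)\ge\min\{h(z,\tau),\tau^3\}>\beta\tau^3,
$$

which contradicts (6) for small $\tau$. Hence $z^*\in\mathcal G\setminus\Omega$.

Now fix $z'\in\mathcal G$ with $\|z'-z^*\|<\chi$, and put $a_i=\nabla p_i(z^*)^T(z'-z^*)$. The step $e=\tau^2(z'-z)$ is feasible for $LP(z,\tau,\tau^2)$. Consider the $i$th term of $v(z,\tau,e)-h(z,\tau)$.

- If $p_i(z^*)>0$, it equals $\tau^2(a_i+o(1))$.
- If $p_i(z^*)=0$, it is at most $\tau^2((a_i)_++o(1))$, and here $a_i=w_i^*y_i'+y_i^*w_i'\ge0$.

Summing, dividing by $\tau^2$ and using (6), we obtain $\sum_ia_i\ge0$. By convexity of $\mathcal G$, this extends to all $z'\in\mathcal G$. ∎

Condition (5) is not vacuous. Taking $z'=z^*$ in the proof of (2) and using compactness shows that, for $\epsilon=0$, the subproblem in (5) is consistent at all but finitely many normal exit points.

Example 4.4 shows that the limits in (2) need not be strongly stationary, even under the MPEC-LICQ. One further test repairs this. A point $z^*\in\Omega$ is *B-stationary* if $\nabla f(z^*)^Ta\ge0$ whenever $z^*+ta\in\Omega$ for all small $t>0$. The *MPEC-LICQ* holds at $z^*$ if the gradients of the constraints of $\mathcal G$ that are active there, equalities included, are linearly independent. Under the MPEC-LICQ, every B-stationary point is strongly stationary [10, Theorem 4].

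**Corollary 3.6.** *Modify Step 2 of Algorithm 2.3 as follows. Before declaring $z^k$ a normal exit point, solve*

$$
\min\ \nabla f(z^k)^Td\quad\text{s.t.}\quad z^k+d\in\Omega,\quad\|d\|\le\delta \tag{7}
$$

*for each $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\ge\tau$ for which it is consistent. If one of the resulting trial points has $f(z^k+d)\le f^k-\tau^3$, begin the next iteration there with the same $\tau$ instead. Under the Assumption, Theorem 3.5 remains true and the accumulation points in part (2) are B-stationary. They are thus strongly stationary wherever the MPEC-LICQ holds.*

*Proof.* The new steps have zero violation, so they are acceptable to every pair, and they lower $f$ by at least $\tau^3$. The preceding proofs therefore still apply.

Let normal exit points $z$ tend to $z^*$, and suppose that $a$ is a feasible direction at $z^*$ with $\|a\|=\frac12$ and $\nabla f(z^*)^Ta=-\kappa<0$. Fix $\delta=2^{-j}$ with $z^*+\delta a\in\Omega$ and $2L\delta<\kappa$. Eventually $z^*+\delta a-z$ is feasible for (7). By the estimates (2), the computed solution then satisfies

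$$
f(z+d)-f(z)\le-\kappa\delta+2L\delta^2+o(1)<-\tau^3 .
$$

So $z$ would not have been declared an exit point. ∎

## 4. Counterexamples

The first two examples apply the original method, Algorithm 2.2, to

$$
\min\ 3y-2x\quad\text{s.t.}\quad x-y-w=-1,\qquad 0\le w\perp y\ge0. \tag{8}
$$

The vectors $(1,-1,-1)$, $(0,1,0)$, $(0,0,1)$ are independent. So the MPEC-LICQ, and with it the MPEC-MFCQ, holds at every feasible point. Adding a sufficiently large upper bound on $x$ makes $\mathcal G$ compact and changes neither run. Both runs satisfy the Assumption.

**Example 4.1 (a nonstationary limit without restoration).** Let the $H^k$ be arbitrary symmetric matrices with $\|H^k\|_2\le\bar M$. Take

$$
\xi=\tfrac12,\qquad 0<\tau^0\le\tfrac18,\qquad 6\bar M\tau^0<1,\qquad \delta^0=\tau^0,\qquad z^0=(2\tau^0,1,2\tau^0).
$$

We show that $z^k=(2\tau^k,1,2\tau^k)$, with $\tau^k=2^{-k}\tau^0$, for as long as the method runs.

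At $z=(2\tau,1,2\tau)$ with $\tau\le\tau^0$, every step has $dw=dx-dy$, and the linearized constraint reads $(1-2\tau)\,dy\ge\tau+dx$. For $\delta\in\{\tau,2\tau\}$, consider the step

$$
dx=-\delta,\qquad dy=\frac{\tau-\delta}{1-2\tau},\qquad dw=dx-dy .
$$

It is feasible for $QP(z,\tau,\delta)$, with the linearized constraint active. Any other feasible step is $d+e$ with $0\le e_x\le(1-2\tau)e_y$ and $e_w=e_x-e_y$. Hence $\|e\|=e_y$, and

$$
q(d+e)-q(d)=3e_y-2e_x+(d+\tfrac12e)^TH^ke\ge(1-3\bar M\delta)\|e\|>0 .
$$

So $d$ is the unique solution. The two radii behave as follows.

- For $\delta=2\tau$, both $dy$ and $dw$ are negative, so $h(z+d,\tau)=dy\,dw>0$. Also $f(z+d)-f(z)=4\tau-3\tau/(1-2\tau)\ge0$. The trial point is not acceptable to $(f(z),0)$.
- For $\delta=\tau$, the trial point is $(\tau,1,\tau)$. It has zero violation, so it is acceptable to every pair. Also $\Delta q\le-2\tau+\bar M\tau^2<0$. The step is successful and the radius is kept.

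Iteration 0 takes the second step at once. By induction, each iteration $k\ge1$ starts with $h^k=0$ and $\delta^k=2\tau^k$, rejects the first step, halves the radius and takes the second step. This proves the formula for $z^k$. Restoration is never entered.

From any point $(t,1,t)$ with $t\ge0$, the segment with displacement $(-1,-1,0)$ stays in $\mathcal G$, does not increase $yw$, and lowers $f$ by $1$. Consequently:

- If $\epsilon=0$, the iterates converge to the nondegenerate feasible point $(0,1,0)$, which is not even weakly stationary.
- If $\epsilon>0$, the method stops at the first $k$ with $\tau^k\le\epsilon$. No iterate is a KKT point of any $\mathrm N(\tau)$, and the available decrease is $1$ however small $\epsilon$ is.

Both cases contradict [3, Theorem 3.9]. The proof there treats the radius bound $\kappa$ of [3, Lemma 3.6] as a positive constant. That bound contains the factor $\tau-\max_iy_iw_i$, which is negative at every iterate of this run.

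**Example 4.2 (an endless restoration loop).** The theorem also fails if its first case is read as merely "the stopping test is met". Fix any values of the parameters other than $u$. Start at $z^0=(2s-1,s,s)$, so that $h^0=s^2-\tau^0$ for large $s$, and take $u\ge h^0/\beta$. If $s$ is large enough, every $d$ with $\|d\|\le\delta^0$ satisfies

$$
\begin{aligned}
\ell_1(z^0,d)&\ge s^2-2s\delta^0>\tau^0,\\
h(z^0+d,\tau^0)&\ge(s-\delta^0)^2-\tau^0>\beta h^0,\\
f(z^0+d)+\gamma h(z^0+d,\tau^0)&\ge f^0-5\delta^0+\gamma\beta h^0>f^0 .
\end{aligned}
$$

By the first line, the method enters Step 4. By the other two, no trial point is acceptable to $(f^0,h^0)$. The direction $(-1,0,-1)$ is feasible for $\mathcal G$ and strictly decreases $yw$ to first order. So $LP$ gives a reduction at every radius, and Step 4 halves the radius forever. The method remains at $z^0$, which is neither feasible nor an infeasible stationary point. The proof of [3, Lemma 3.8], meant to exclude this behavior, chooses $\beta$ after the step although $\beta$ is fixed in advance.

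**Example 4.3 (the MPEC-MFCQ is too weak for any method).** The following is the example of Scheel and Scholtes [10], written in the form (P):

$$
\min\ x_2+y-x_1\quad\text{s.t.}\quad x_1\le4y,\quad x_1\le4x_2,\quad w=x_2,\quad 0\le w\perp y\ge0 .
$$

In [3], the MPEC-MFCQ means that the MFCQ holds on each branch, here $y=0$ and $w=0$. The equality gradients on each branch are independent, and $(-1,1,0,1)$ and $(-1,0,1,0)$ are strictly feasible directions on the respective branches. So the MPEC-MFCQ holds throughout $\Omega$.

On $\Omega$ we have $x_1\le0$, so $f>0$ except at the origin. Taking $z=0$ in (3) shows that only the origin can be weakly stationary. There, $z=(4,1,1,1)$ gives $\mu+\nu\le-2$. Thus the problem has no strongly stationary point. It has no infeasible stationary point either, because $0\in\mathcal G$ and $y^Tw$ decreases along $-z$.

**Example 4.4 (the limits in Theorem 3.5 need not be strongly stationary).** Apply Algorithm 2.3, with $\epsilon=0$, $H^k=\nabla^2f$ and $x^0=y^0$, to

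$$
\min\ (x-1)^2+(y-1)^2\quad\text{s.t.}\quad x\le2,\quad y\le2,\quad w=x,\quad 0\le w\perp y\ge0 .
$$

After eliminating $dw=dx$, the problems $QP$ and $MQP$ at a point with $x=y$ are strictly convex and symmetric in $dx,dy$. So all iterates have $x=y=w$. The set $\mathcal G$ is compact and contains $0$, so the Assumption holds and there are no infeasible stationary points. By Theorem 3.5, the exit points converge to the origin. The MPEC-LICQ holds there, and $\mu=\nu=-2$.

Finally, one part of the original theorem does hold for the unamended method.

**Proposition 4.5.** *Let the Assumption hold. Suppose that Algorithm 2.2 with $\epsilon=0$ generates infinitely many iterates and enters restoration finitely often. Then every accumulation point is feasible for (P).*

*Proof.* After the last restoration, $\tau^k$ decreases geometrically. A zero step has $h^{k+1}=h^k=0$, so its pair is acceptable to every pair. Every other step is successful, and one that increases $f$ adds $(f^k,h^k)$ to the filter. Lemma 3.2 gives $h(z^k,\tau^{k-1})\to0$, and the claim follows. ∎

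This proves case 3 of [3, Theorem 3.9] for $\epsilon=0$, if a singular stationary point is understood as a feasible point at which the constraint qualification fails. By Example 4.1, feasibility cannot be improved to weak stationarity for that method.
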